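# The Depth of Wasserstein Saddles: A Fifth-Power Law and Optimal Gaussian Escape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for saddle escape on Wasserstein space rest on the principle that curvature $-\delta$ yields an objective decrease of order $\delta^3$. This principle comes from a Lipschitz condition on the Hessian that a potential energy satisfies only when the potential is quadratic. We determine the depth of saddles for ordinary smooth mean-field objectives, whose Taylor remainder is cubic in $L^3$ instead of $L^2$. Curvature $-\delta$ then guarantees a decrease of order $\delta^5$, and this is sharp for absolutely continuous saddles on the real line. More generally, the worst-case depth is given, within a factor $8/\pi$, by a convex problem with one Newton regularization parameter per particle. Its dual selects a Gaussian perturbation that recovers a fraction $\pi/8$ of this depth, and any larger fraction is NP-hard to guarantee. The resulting method reaches gradient norm $\varepsilon$ and collective curvature at least $-\delta$ in $O(\varepsilon^{-2}+\delta^{-5})$ steps, for any dimension and any number of particles. We prove matching lower bounds for randomized transport methods using derivatives of every order. For a regularized Coulomb discrepancy on the torus, the Gaussian steps reach loss $O(n^{-1/2}+N^{-1})$ after $n$ iterations from every configuration of $N$ particles.

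## 1. Introduction

Consider the problem
$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}F(\mu),$$
where $F$ is smooth, nonconvex and bounded below, and $\mathcal P_2(\mathbb R^d)$ carries the Wasserstein distance $W_2$. We call $F(\mu)-\inf F$ the *depth* of $\mu$. It limits the decrease that any escape mechanism can obtain from $\mu$.

### 1.1 Saddle escape on Wasserstein space

Mean-field models in learning can have benign landscapes, in which saddles are the main obstacle to global optimization [2, 9]. Following the Euclidean strategy of [7], Yamamoto, Kim and Suzuki [15] add Gaussian perturbations to Wasserstein gradient descent. They reach gradient norm $\varepsilon$ and curvature at least $-\delta$ in $\tilde O(\varepsilon^{-2}+\delta^{-4})$ steps. Lascu and Suzuki [11] introduce Wasserstein Saddle-Free Newton (WSFN) and improve the bound to $\tilde O(\varepsilon^{-2}+\delta^{-3})$. They attribute the remaining exponent to the depth of saddles, which has order $\delta^3$ under their hypotheses [11, Appendix N].

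### 1.2 From curvature to depth

The Wasserstein Hessian is the sum $\mathrm H=\mathrm M+\mathrm K$ of a multiplication operator and an integral operator. Both [15, Assumption 3] and [11, Assumption 4.5] bound the essential supremum of the change in $\mathrm M$ by the $L^2$ cost of a coupling. To see how restrictive this is, take $F(\mu)=\int V\,d\mu$ and compare $\delta_x$ with $(1-m)\delta_x+m\delta_y$. The condition gives
$$|\nabla^2V(y)-\nabla^2V(x)|\le C\sqrt m\,|y-x|,$$
and letting $m\to0$ shows that $V$ is quadratic.

For other smooth potentials, the Taylor remainder along a displacement $v$ has size $\int|v|^3d\mu$. The particle analysis of [8] assumes that this quantity is comparable to $\|v\|_{L^2}^3$ for the errors it studies. Euclidean second-order methods [13, 14] can be applied to $N$ particles, but the Lipschitz constant of the Hessian then grows like $\sqrt N$. We therefore ask:

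> *How deep must a saddle of a smooth mean-field objective be, and which Gaussian perturbation recovers that depth?*

The answer differs from the Euclidean one because a small part of the measure can carry an instability. A cluster of mass $\delta^2$, coupled to the remaining mass through a bounded kernel, can create an eigenvalue $-\delta$. The decrease may then be only $\delta^3$ per unit mass of that cluster. We show that this is the worst case.

### 1.3 Technical challenges

The first difficulty is that the spectrum of $\mathrm H$ no longer determines the available decrease. In Hilbert space, the cubic model is minimized by adjusting one scalar regularization parameter [13]. With an $L^3$ remainder, the same task contains the $\ell_3$ Grothendieck problem, which is NP-hard [6]. We use the convex relaxation and Gaussian rounding developed for that problem in [10, 6]. We extend them to vector fields with a linear term and identify the dual variable as a spatially varying Newton regularization.

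The second difficulty is that a minimization over all measures can enlarge the small cluster responsible for a shallow saddle. Our examples prevent this with a penalty that fixes the cluster masses and has negligible derivatives. The same device gives oracle lower bounds when combined with the Euclidean chain constructions of [3, 1].

### 1.4 Contributions

- **A formula for the depth.** We identify the worst-case depth compatible with a given gradient and Hessian. A convex problem computes it within a factor $8/\pi$ and supplies a Gaussian step with the best approximation ratio possible in polynomial time, unless P = NP (Theorems 3.1 and 4.2).
- **A fifth-power law.** A saddle of curvature $-\delta$ has depth $\Omega(\delta^5)$, and the exponent is sharp. For $N$ particles the sharp order is $\delta^3\max\{\delta^2,N^{-1}\}$ (Theorem 4.3).
- **Optimal complexity.** One algorithm is optimal for three stationarity tests, with bounds independent of the dimension and the number of particles (Theorems 4.5 and 4.6).
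- **A global guarantee.** For a regularized Coulomb discrepancy, the regularization field controls the loss. This gives a convergence rate from every initial configuration (Theorem 5.1).

## 2. Wasserstein geometry for mean-field objectives

### 2.1 Notation and derivatives

Fix a probability space $(\Omega,P)$. A *configuration* is a map $X\in L^2(\Omega;\mathbb R^d)$. Its law is $\mu=X_\#P$, and we write $F(X)=F(\mu)$. The choice $\Omega=\{1,\dots,N\}$ describes particles. When $\Omega=(\mathbb R^d,\mu)$ and $X=\mathrm{Id}$, we use $\mu$ in place of $X$ in all notation.

The norms $\|\cdot\|_q$ and the pairing $\langle\cdot,\cdot\rangle$ refer to $P$, while $\mathbb E$ refers to additional randomness. Matrices and tensors carry their operator norms.

Put $M_\mu(x)=\nabla\nabla_\mu F(\mu,x)$ and $k_\mu(x,y)=\nabla^2_\mu F(\mu,x,y)$. The gradient at $X$ is $g_X=\nabla_\mu F(\mu,X)$, and the Hessian is $\mathrm H_X=\mathrm M_X+\mathrm K_X$, where
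$$\mathrm M_Xv=M_\mu(X)v,\qquad \mathrm K_Xv=\int k_\mu(X,X(\omega))\,v(\omega)\,dP(\omega).$$
As in [11], the operators $\mathrm M_X$ and $\mathrm K_X$ are self-adjoint. We assume that $F$ is twice continuously differentiable along transport curves, with
$$\tfrac d{dt}F(X+tv)=\langle g_{X+tv},v\rangle,\qquad \tfrac d{dt}g_{X+tv}=\mathrm H_{X+tv}v.$$

### 2.2 The cubic model along transport curves

The following assumptions are in force throughout.

**Assumption 2.1 (Bounded Hessian coefficients).** For all $\mu,x,y$, we have $|M_\mu(x)|\le B$ and $|k_\mu(x,y)|\le B$.

**Assumption 2.2 (Lipschitz Hessian in $L^3$).** For every configuration $X$ and all $u,u',v\in L^3$,
$$|\langle(\mathrm H_{X+v}-\mathrm H_X)u,u'\rangle|\le L\|v\|_3\|u\|_3\|u'\|_3 .$$

Assumption 2.2 is weaker than [11, Assumption 4.5]. By Hölder's inequality, it holds whenever $M$ and $k$ are Lipschitz in their spatial and measure arguments. In particular, both assumptions hold for $\int V\,d\mu+\iint W\,d\mu\,d\mu$ when $V$ and $W$ have bounded second and third derivatives. This covers maximum mean discrepancies (MMD) with such kernels.

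Set $Q_X(v)=\langle g_X,v\rangle+\frac12\langle \mathrm H_Xv,v\rangle$. Integration along $X+tv$ gives
$$F(X+v)-F(X)\le\mathfrak m_X(v):=Q_X(v)+\tfrac L6\|v\|_3^3,\tag{1}$$
$$\|g_{X+v}-g_X-\mathrm H_Xv\|_{3/2}\le\tfrac L2\|v\|_3^2.\tag{2}$$
Define the *certified depth* and the *$L^3$ negative curvature* by
$$\mathcal D(X)=-\inf_{v\in L^3}\mathfrak m_X(v),\qquad \eta(X)=\sup_{\|v\|_3\le1}-\langle \mathrm H_Xv,v\rangle .$$
Optimizing the sign and length of $v$ shows that
$$\mathcal D(X)\ge\frac{2\eta(X)^3}{3L^2},\quad\text{with equality if }g_X=0.\tag{3}$$

## 3. Field-Regularized Newton

### 3.1 Regularization by a field

WSFN regularizes the Hessian with a constant. We use a nonnegative scalar field $w\in L^3(\Omega)$. Dropping the subscript $X$, define
$$\mathcal R(X)=\min_{w\ge0}\Big\{\sup_{v\in L^3}\big[-Q(v)-\tfrac12\langle wv,v\rangle\big]+\frac{2}{3L^2}\|w\|_3^3\Big\}.\tag{4}$$
The supremum is nonnegative, and it is infinite unless $\mathrm H+w\succeq0$ as a quadratic form on $L^3$. When $\mathrm H+w$ is positive definite, it is the Newton decrement $\frac12\langle g,(\mathrm H+w)^{-1}g\rangle$. Problem (4) is convex. Restricting it to constant $w$ gives the dual problem of Nesterov and Polyak [13].

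### 3.2 The Gaussian step

A *Gaussian step* is a Gaussian random element, with arbitrary mean, of a finite-dimensional subspace of $L^3(\Omega;\mathbb R^d)$.

**Theorem 3.1 (Gaussian escape).** *The minimum in (4) is attained, and*
$$\frac\pi8\,\mathcal R(X)\le\sup_\xi\mathbb E[-\mathfrak m_X(\xi)]\le\mathcal D(X)\le\mathcal R(X),\tag{5}$$
*where $\xi$ ranges over Gaussian steps. If $\Omega$ is finite and $w$ is optimal, there is a Gaussian step $V$ such that*
$$(\mathrm H+w)V=-g\ \text{ almost surely},\qquad w=\tfrac L2\big(\mathbb E|V|^2\big)^{1/2}.\tag{6}$$
*The step $\xi=\sqrt{\pi/8}\,V$ satisfies $\mathbb E[-\mathfrak m_X(\xi)]\ge\frac\pi8\mathcal R(X)$.*

Equation (6) determines the transport and the perturbation together. The mean of $V$ is a regularized Newton step, and its fluctuations lie in the kernel of $\mathrm H+w$. Each particle is regularized in proportion to its own root mean square displacement. For finite $\Omega$, the first two moments of $V$ solve a convex problem with one semidefinite constraint, described in Appendix A.

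### 3.3 Rounds and stopping

Field-regularized Newton (FRN) takes a threshold $\rho>0$. It starts from $X=\mathrm{Id}$ on $\Omega=(\mathbb R^d,\mu^0)$, or from any other configuration with law $\mu^0$. Each round begins by solving (4) at the current $X$.

**Large depth.** If $\mathcal R(X)>\rho$, choose a Gaussian step with $\mathbb E[-\mathfrak m_X(\xi)]\ge\frac38\mathcal R(X)$. Sample it until $-\mathfrak m_X(\xi)\ge\frac14\mathcal R(X)$, and replace $X$ by $X+\xi$.

**Small depth.** If $\mathcal R(X)\le\rho$, use the optimal field $w$ to solve the convex problem
$$v=\operatorname*{argmin}_{u\in L^3}\big\{\mathfrak m_X(u)+\tfrac12\langle wu,u\rangle\big\},\tag{7}$$
and set $Y=X+v$. If $\|g_Y\|_2^2\le B\rho$, return the law $\hat\mu$ of $Y$. Otherwise replace $X$ by $Y-g_Y/(2B)$.

A round evaluates derivatives of $F$ at no more than two configurations. Resampling uses only the model $\mathfrak m_X$.

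## 4. Theoretical guarantees

### 4.1 Stationarity tests

The test used in [11, 15] is $\mathrm K_\mu\succeq-\delta$. It relies on a further hypothesis that makes $\mathrm M_\mu$ small, since in general $\mathrm M_\mu$ can compensate for negative directions of $\mathrm K_\mu$. We keep the stabilizing part $\mathrm M_\mu^+=(\mathrm M_\mu+|\mathrm M_\mu|)/2$ and define the *collective curvature*
$$\lambda_c(\mu)=\inf\operatorname{spec}(\mathrm M_\mu^++\mathrm K_\mu).$$

**Definition 4.1.** The gradient, trimmed and collective tests are the conditions in Table 1.

| Test | Condition on $\mu$ | Optimal number of oracle calls |
|---|---|---|
| Gradient, $1\le q\le2$ | $\lVert g_\mu\rVert_q\le\varepsilon$ | $\varepsilon^{-\max\{q,3/2\}}$ |
| Trimmed | $\mathrm H_\mu\succeq-\delta$ on the fields that vanish on some fixed set of mass at most $\theta$ | $\theta^{-1}\delta^{-3}$ |
| Collective | $\lambda_c(\mu)\ge-\delta$ | $\delta^{-5}$ |

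*Table 1. The tests and their complexities, up to constants (Theorems 4.5 and 4.6).*

Each of the conditions $\mathrm K_\mu\succeq-\delta$ and $\mathrm H_\mu\succeq-\delta$ implies the collective test. At an absolutely continuous critical point we have $\mathrm M_\mu=0$, and the three coincide. Under the bound $\|\mathrm M_\mu\|\le R_F\|g_\mu\|_2$ of [11, Assumption 4.2], the collective test and the $L^2$ gradient test imply $\mathrm K_\mu\succeq-\delta-R_F\varepsilon$.

The trimmed test also detects the negative part of $\mathrm M_\mu$. That part governs the splitting of particles, which is used in [12].

### 4.2 The depth of saddles

We first show that $\mathcal D$ is exactly what the gradient and Hessian can guarantee.

**Theorem 4.2 (Worst-case depth).**

*(a) Every configuration has depth at least $\mathcal D(X)$.*

*(b) Let $\Omega$ be finite, and prescribe a field $g$, a self-adjoint operator $\mathrm H$, and $L>0$. Let $\mathcal D$ be the certified depth of these data. For every $\tau>0$ there are a sum $F$ of potential and pair interaction energies and a configuration $X$ such that*
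$$g_X=g,\qquad \mathrm H_X=\mathrm H,\qquad F(X)-\inf F\le\mathcal D+\tau .$$
*This $F$ satisfies Assumption 2.1 for some $B$, and Assumption 2.2 with constant $L+\tau$.*

*(c) Let $c>\pi/8$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds, for all such data, a step $v$ with $-\mathfrak m(v)\ge c\,\mathcal D$.*

Part (c) is a direct consequence of the hardness theorem in [6]. We next express the depth in terms of curvature.

**Theorem 4.3 (Fifth-power law).**

*(a) If $\lambda_c(\mu)\le-\delta<0$, then $\eta(\mu)^3\ge\delta^5/B^2$, and hence*
$$F(\mu)-\inf F\ge\frac{2\delta^5}{3B^2L^2}.$$
*If $\mu$ is also the empirical measure of $N$ particles, its depth is at least $2\delta^3/(3NL^2)$.*

*(b) For $0<\delta\le1/12$ there are an objective on $\mathcal P_2(\mathbb R)$, with absolute constants $B$ and $L$, and an absolutely continuous $\mu$ such that*
$$g_\mu=0,\qquad \mathrm M_\mu=0,\qquad \inf\operatorname{spec}\mathrm K_\mu<-\delta,\qquad F(\mu)-\inf F\le172\,\delta^5 .$$
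*For each $N\ge4$, the first three properties also hold for an objective of this kind and an $N$-particle measure of depth at most $43\,\delta^3(4\delta^2+N^{-1})$.*

*(c) Suppose also that the fourth derivative of $t\mapsto F(X+tv)$ is bounded by $L_4\|v\|_4^4$. Then $\lambda_c(\mu)\le-\delta$ implies depth at least $3\delta^4/(2B^2L_4)$. The order $\delta^4$ is attained by objectives whose derivatives of each order $j\ge2$ are bounded independently of $\delta$.*

**Proof overview.** A bounded kernel forces a unit eigenvector with eigenvalue $-\delta$ to be bounded by $B/\delta$. Its $L^3$ norm then costs at most a factor $B^2/\delta^2$ in (3). The examples have two clusters, one of mass $4\delta^2$, and saturate this bound up to a constant. Details are in Appendix B.

**Remark 4.4 (Cubic acceptance thresholds).** The algorithms of [11, 15] return the starting point of a perturbation episode unless the objective decreases by $\tilde\Omega(\delta^3)$. For small $\delta$, when started at the saddle in (b), they return that saddle with probability one. Their guarantees therefore do not extend to the present class of objectives.

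### 4.3 Optimal complexity

Write $\Delta=F(\mu^0)-\inf F$.

**Theorem 4.5 (Upper bounds).** *FRN stops after at most $4\Delta/\rho+1$ rounds, with at most six Gaussian samples per round in expectation. Its output satisfies $F(\hat\mu)\le F(\mu^0)$ and*
$$\|g_{\hat\mu}\|_2^2\le B\rho,\qquad \|g_{\hat\mu}\|_{3/2}\le8L^{1/3}\rho^{2/3},\qquad \lambda_c(\hat\mu)\ge-(64B^2L^2\rho)^{1/5}.$$
*Moreover, $\mathrm H_{\hat\mu}+\hat w\succeq0$ for a field $\hat w\ge0$ with $\|\hat w\|_3^3\le164L^2\rho$. Consequently, for a suitable $\rho$, the output passes all three tests after*
$$O\Big(1+\Delta\big(\varepsilon^{-\max\{q,3/2\}}+\theta^{-1}\delta^{-3}+\delta^{-5}\big)\Big)$$
*oracle calls, with a constant depending only on $B$ and $L$. Each term is needed only for its own test.*

The rate $\varepsilon^{-3/2}$ for the dual norm of the gradient is known for regularization methods in Banach spaces [5]. Theorem 4.5 obtains it together with second-order guarantees, using only convex subproblems.

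For the lower bounds, an *$N$-atom algorithm* is any randomized procedure whose queries and output are probability measures with at most $N$ atoms. It may choose their positions and weights freely. The oracle returns the value of $F$ and all its spatial and Wasserstein derivatives, of every order, at the queried atoms.

The algorithm *succeeds* if its output passes the given test and satisfies $F(\hat\mu)\le F(\mu^0)$. Without this last requirement, one could collapse the measure to a point and solve a Euclidean problem.

**Theorem 4.6 (Lower bounds).** *There are absolute constants $B,L,c>0$ with the following property. Fix $N\ge2$ and a test in Table 1, with tolerances at most $c$, and let $\mathcal T$ be its entry in the last column. For the collective test, require in addition that the output be a pushforward of $\mu^0$.*

*Then there are a dimension $d$ and a two-atom measure $\mu^0$ such that every $N$-atom algorithm making at most $c\mathcal T$ queries fails with probability at least $1/2$ on some objective satisfying Assumptions 2.1 and 2.2 with $\Delta\le1$.*

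**Proof overview.** We place a hidden chain with links of length $\sigma$ in a region that can hold only mass $m$. Each link lowers $F$ by $O(m\sigma^3)$, and each query reveals at most one link. The three rows correspond to different choices of $m$ and $\sigma$. Details are in Appendix D.

**Remark 4.7 (Scope of the lower bounds).** All iterates of FRN started from $X=\mathrm{Id}$, and of the methods in [11, 15], are pushforwards of $\mu^0$. Among such transport methods, the optimal cost of the $L^2$ gradient test together with the collective test is
$$\Theta(\varepsilon^{-2}+\delta^{-5}).$$
The first two rows hold without the pushforward restriction. In particular, the rate $\varepsilon^{-3/2}$ sought in [11, Remark 4.7] is impossible in $L^2$ on the present class, for methods of any order. As in [3], the dimension of the hard instances grows with the accuracy.

## 5. Illustration: regularized Coulomb MMD

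The main experiment of [11] minimizes a smoothed Coulomb discrepancy. We analyze a periodic version with a different smoothing.

Let $\nu$ be a smooth positive probability density on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Fix an integer $s>(d+1)/2$ and a length $\ell>0$. Let $\psi$ be the convolution kernel of $(1-\ell^2\Delta_x)^{-s}$, and let $G$ be the mean-zero solution of $-\Delta_xG=\psi-1$. Projecting measures to the torus, set
$$F(\mu)=\tfrac12\iint G(x-y)\,d(\mu-\nu)(x)\,d(\mu-\nu)(y).$$
Since $G\in C^3$, Assumptions 2.1 and 2.2 hold. Here $\mathrm K_\mu\succeq0$ for every $\mu$, so a test based on $\mathrm K_\mu$ accepts all critical points. For uniform $\nu$, these include every Dirac mass.

**Theorem 5.1 (Global convergence).** *There is $\ell_0=\ell_0(\nu,s,d)>0$ such that the following holds for $\ell\le\ell_0$. Start from any $N$ equally weighted particles, and repeat the large depth step of FRN with $\rho=0$, staying in place if $\mathcal R=0$. Then, for $n\ge1$,*
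$$F(X_n)\le C\max\{n^{-1/2},N^{-1}\},$$
*where $C$ depends only on $\nu,s,d,\ell$.*

The proof is a quantitative form of Earnshaw's principle: excess mass makes the trace of $M_\mu$ negative, so it must be paid for by $w$. For related results, see [2] on the singular Coulomb landscape and [4] on local convergence of gradient flows with smoother kernels.

## 6. Conclusion

For smooth mean-field objectives, the depth of a saddle depends on how much mass carries its negative curvature. A regularization field measures this, and its dual gives the Gaussian step. The worst-case depth has order $\delta^5$, and the corresponding transport complexity has order $\delta^{-5}$.

Our bounds count oracle calls and treat the convex subproblems as solved exactly. We have not determined the complexity in a fixed dimension, or whether an output that splits atoms can pass the collective test faster.

# Appendix

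Appendix A constructs the Gaussian step, and Appendix B proves the depth theorems. Appendices C and D contain the upper and lower complexity bounds. Appendix E treats the Coulomb example.

## A. Gaussian steps

Let $Z$ be a standard normal variable, and put $\gamma=\mathbb E|Z|^3=\sqrt{8/\pi}$.

**Lemma A.1.** *Every Gaussian vector $\xi$ in $\mathbb R^d$, with any mean, satisfies $\mathbb E|\xi|^3\le\gamma(\mathbb E|\xi|^2)^{3/2}$.*

*Proof.* Minkowski's inequality gives $(\mathbb E|\xi|^3)^{2/3}\le\sum_i(\mathbb E|\xi_i|^3)^{2/3}$. It therefore suffices to prove
$$\mathbb E|a+Z|^3\le\gamma(1+a^2)^{3/2},\qquad a\in\mathbb R .$$
The two sides agree to first order at $a=0$. Comparing second derivatives reduces the claim to
$$\sqrt{1+a^2}\;\mathbb E|a+Z|\le\sqrt{2/\pi}\,(1+2a^2).$$
The second derivative of $\mathbb E|a+Z|$ is at most $\sqrt{2/\pi}$, so $\mathbb E|a+Z|\le\sqrt{2/\pi}(1+a^2/2)$. For $|a|\le1$, we conclude from $\sqrt{1+a^2}\le1+a^2/2$ and $(1+a^2/2)^2\le1+2a^2$. For $|a|\ge1$, the left side is at most $1+a^2\le\frac23(1+2a^2)$, and $\frac23<\sqrt{2/\pi}$. ∎

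**Proof of Theorem 3.1.**

*Step 1: weak duality.* For real $t$,
$$\tfrac L6t_+^{3/2}=\max_{w\ge0}\Big\{\tfrac12wt-\frac{2w^3}{3L^2}\Big\},\tag{8}$$
with unique maximizer $w=\frac L2\sqrt{t_+}$. Taking $t=|v|^2$ and integrating gives $\mathcal D\le\mathcal R$. The middle inequality in (5) follows from the definition of $\mathcal D$. The choice $w=3B$ shows that $\mathcal R$ is finite, since $\|\mathrm H\|\le2B$.

*Step 2: strong duality.* Let $\mathcal C\subset\mathbb R\times L^{3/2}$ be the convex hull of the pairs $(Q(v),|v|^2)$ with $v\in L^3$. The function
$$J(a,t)=a+\tfrac L6\int t_+^{3/2}\,dP$$
is convex and continuous on $\mathbb R\times L^{3/2}$. By (8), its conjugate equals $\frac{2}{3L^2}\|w\|_3^3$ at $(1,w/2)$ for $w\ge0$, and is infinite elsewhere. The Fenchel–Rockafellar theorem gives
$$\inf_{\mathcal C}J=\max_{w\ge0}\Big\{\inf_v\big[Q(v)+\tfrac12\langle wv,v\rangle\big]-\frac2{3L^2}\|w\|_3^3\Big\}=-\mathcal R,$$
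including attainment of the maximum.

*Step 3: rounding.* Each point of $\mathcal C$ has the form $(\mathbb EQ(V),\mathbb E|V|^2)$ for a random field $V$ taking finitely many values. Write $J(V)$ for the value of $J$ at this point. Replacing $V$ by $-V$ if necessary, we may assume $\mathbb E\langle g,V\rangle\le0$ without increasing $J(V)$.

Since $J(V)$ depends only on the mean and covariance of $V$, we may then replace $V$ by the Gaussian step with these moments. Lemma A.1, applied at each point of $\Omega$, gives
$$\mathbb E\,\mathfrak m(V/\gamma)\le\frac{\mathbb E\langle g,V\rangle}{\gamma}+\frac{\mathbb E\langle \mathrm HV,V\rangle}{2\gamma^2}+\frac{L}{6\gamma^2}\int(\mathbb E|V|^2)^{3/2}dP\le\frac{J(V)}{\gamma^2}.$$
Step 2 now proves the first inequality in (5).

*Step 4: finite $\Omega$.* The mean $a$ and second moment matrix $\Sigma$ of $V$ range over the closed convex set $\{\Sigma\succeq aa^\top\}$. On this set $J$ is convex, continuous and coercive, so it has a minimizer. For a corresponding Gaussian $V$ and an optimal $w$,
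$$-\mathcal R=J(V)\ge\mathbb E\big[Q(V)+\tfrac12\langle wV,V\rangle\big]-\frac2{3L^2}\|w\|_3^3\ge-\mathcal R .$$
Equality in the first inequality gives the formula for $w$. Equality in the second says that $V$ almost surely minimizes $Q(v)+\frac12\langle wv,v\rangle$. This proves (6). ∎

The proof applies to any pair $(g,\mathrm H)$. Taking $g=0$ and using (3) gives the following consequence.

**Corollary A.2.** *There is a field $w\ge0$ with $\mathrm H_X+w\succeq0$ and $\|w\|_3^3\le\frac8\pi\eta(X)^3$.*

## B. Proofs of the depth theorems

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Put
$$\zeta_R(x)=\zeta(|x|/R),\qquad p_R(x)=\zeta_R(x)\,x .$$
Their derivatives of order $j$ are $O(R^{-j})$ and $O(R^{1-j})$, respectively, uniformly in the dimension.

All objectives constructed below are smooth functions of finitely many integrals. Their derivatives along transport curves are sums of products of integrals, so Assumption 2.2 follows from bounds on the integrands and Hölder's inequality.

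### B.1 Proof of Theorem 4.2

Part (a) follows from (1). We prove (b) in three steps.

*Step 1: construction.* Let $m_i>0$ be the weights of $\Omega$, and write $(\mathrm Hv)_i=\sum_jk_{ij}m_jv_j$, so that $k_{ij}=k_{ji}^\top$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(r)=\min\{r,r_0\}$, and put
$$W(x)=\zeta_{2R}(x)\big(\phi(|x|)-\phi(4R)\big).$$
Take $R'\ge4R$ and points $c_i$ at mutual distances greater than $4R'$. With $U_i=\int p_R(x-c_i)\,d\mu$, set
$$\begin{aligned}F(\mu)={}&\sum_ig_i\cdot U_i+\tfrac12\sum_{i,j}U_i^\top k_{ij}U_j+L\sum_i\int W(x-c_i)\,d\mu\\&+\Lambda\sum_i\Big(\int\zeta_{R'}(x-c_i)\,d\mu-m_i\Big)^2.\end{aligned}\tag{9}$$
The parameters $r_0,R,\Lambda,R'$ will be chosen large, in this order. At the configuration $X_i=c_i$, the gradient is $g$, the multiplication part vanishes, and the kernel is $(k_{ij})$.

*Step 2: smoothness.* For a unit vector $e$, put $r=|x|$ and $t=e\cdot x/r$. The third derivative of $\phi(|x|)$ in the direction $e$ is
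$$\phi'''(r)\,t^3+3\Big(\frac{\phi''(r)}r-\frac{\phi'(r)}{r^2}\Big)t(1-t^2).$$
Here $0\le\phi'''\le1$, and the expression in parentheses lies in $[0,\frac12]$. The derivative is thus bounded in absolute value by $\frac32|t|-\frac12|t|^3\le1$. A symmetric trilinear form on Euclidean space attains its norm on the diagonal, so $\phi(|x|)$ has a $1$-Lipschitz Hessian.

The cutoff in $W$ and the terms involving $U_i$ contribute $O(R^{-1})$ to third derivatives. All derivatives of the penalty tend to zero as $R'\to\infty$. Hence Assumption 2.2 holds with constant $L+\tau$. Assumption 2.1 holds with $B\le C(1+Lr_0+\sum_{i,j}|k_{ij}|)$, where $C$ is absolute.

*Step 3: the infimum.* Suppose $F(\mu)\le F(X)$. The first line of (9) is bounded independently of $\Lambda$ and $R'$. The ball of radius $4R$ around $c_i$ therefore has mass at most $m_i+O(\Lambda^{-1/2})$.

Translate the restriction of $\mu$ to this ball to the origin. Turn it into a measure $\nu_i$ of mass exactly $m_i$, either by scaling it down or by adding mass outside the ball. This changes the integrals of $p_R$ and $W$ by $O(\Lambda^{-1/2})$.

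Put $v_i=m_i^{-1}\int p_R\,d\nu_i$. Since $W-W(0)\ge\phi(|p_R|)$, Jensen's inequality gives $\int(W-W(0))\,d\nu_i\ge m_i\phi(|v_i|)$. Consequently,
$$\inf F-F(X)\ge\inf_v\Big\{Q(v)+L\sum_im_i\phi(|v_i|)\Big\}-O(\Lambda^{-1/2}).\tag{10}$$
This argument holds for any convex nondecreasing $\phi$ with $\phi(0)=0$.

If $\max_i|v_i|\le r_0$, the expression in braces equals $\mathfrak m(v)$. Otherwise it is positive once $r_0$ is large, because $\phi(r)\ge r_0r^2/6$ for $r\ge r_0$. This proves (b).

For (c), we use the following theorem of [6]. For fixed $p>2$, it is NP-hard to approximate the maximum of a quadratic form on the unit ball of $\ell_p^N$ within any factor smaller than $(\mathbb E|Z|^p)^{2/p}$. For $p=3$, this factor is $(8/\pi)^{1/3}$.

Take $d=1$, equal weights and $g=0$. A step with $-\mathfrak m(v)\ge c\mathcal D>0$ satisfies
$$c\,\frac{2\eta^3}{3L^2}\le-\mathfrak m(v)\le\frac2{3L^2}\Big(\frac{-\langle \mathrm Hv,v\rangle}{\|v\|_3^2}\Big)^3 .$$
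It therefore approximates $\eta$ within the factor $c^{-1/3}<(8/\pi)^{1/3}$. ∎

### B.2 Proof of Theorem 4.3

*Part (a).* Write $\lambda_c(\mu)=-\lambda\le-\delta$. The operator $\mathrm K_\mu$ is compact and $\mathrm M_\mu^+\succeq0$. By Weyl's theorem, $-\lambda$ is an eigenvalue of their sum. A unit eigenvector $u$ satisfies
$$u=-(\mathrm M_\mu^++\lambda)^{-1}\mathrm K_\mu u,\qquad\text{so}\qquad \|u\|_\infty\le B/\lambda .$$
Moreover, $\langle \mathrm H_\mu u,u\rangle\le-\lambda$ and $\|u\|_3^3\le\|u\|_\infty$. Thus
$$\eta(\mu)^3\ge\lambda^3/\|u\|_\infty^2\ge\lambda^5/B^2 .$$
For $N$ particles we also have $\|u\|_\infty^2\le N$. Both depth bounds now follow from (3).

*Part (b).* Let $4\delta^2\le m\le\frac12$. Use (9) with $d=1$, $g=0$, $L=r_0=1$, and two clusters with
$$m_1=1-m,\quad m_2=m,\qquad k_{11}=\delta,\quad k_{12}=2\delta/\sqrt m,\quad k_{22}=0 .$$
All $|k_{ij}|\le1$, so the smoothness constants are absolute. In the orthonormal basis of normalized cluster indicators,
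$$\mathrm K=\delta\begin{pmatrix}1-m&2\sqrt{1-m}\\2\sqrt{1-m}&0\end{pmatrix}.$$
Since $\det(\mathrm K+\delta)=\delta^2(3m-2)<0$, there is an eigenvalue below $-\delta$.

Completing the square in $v_1$ gives $Q(v)\ge-2\delta mv_2^2$. The function $\phi(r)-2\delta r^2$ is at least $-\frac23(4\delta)^3$ on $[0,1]$. It is nonnegative for $r\ge1$, because $\delta\le1/12$. By (10), the depth is at most $\frac{128}3m\delta^3+o(1)$, which is less than $43m\delta^3$ for large $\Lambda$.

The choice $m=\lceil4\delta^2N\rceil/N$ gives the particle example. For the absolutely continuous example, take $m=4\delta^2$ and replace $\phi(|x|)$ in $W$ by $\phi((|x|-a)_+)$. This preserves the smoothness bounds and changes $F$ uniformly by $o(1)$ as $a\to0$. Spread the mass $m_i$ uniformly over $[c_i-a,c_i+a]$. Then $U_1=U_2=0$, both $g_\mu$ and $\mathrm M_\mu$ vanish, and the value of $F$ and the nonzero spectrum of $\mathrm K$ are unchanged.

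*Part (c).* The eigenvector in (a) satisfies $\|u\|_4^4\le B^2/\delta^2$. Averaging the Taylor expansions at $\mathrm{Id}\pm tu$ gives
$$\inf F-F(\mu)\le-\frac{\delta t^2}2+\frac{L_4B^2t^4}{24\delta^2}.$$
Optimizing $t$ proves the lower bound on the depth.

For sharpness, use the two-atom example with $m=4\delta^2$ and the smooth even function defined by $\phi(0)=\phi'(0)=0$ and $\phi''(r)=r^2/(1+r^2)$. It satisfies $\phi(r)\ge\min\{r^4,r^2\}/24$. For $\delta\le1/48$, it follows that $\phi(r)-2\delta r^2\ge-24\delta^2$. By (10), the depth is at most $97\delta^4$ for large $\Lambda$. ∎

## C. Proof of the upper bounds

*Step 1: counting rounds.* By (5), we always have $-\mathfrak m_X(\xi)\le\mathcal R(X)$. If $p$ is the probability that a sample is accepted, then $\frac38\le p+\frac14(1-p)$, so $p\ge\frac16$. By (1), an accepted sample lowers $F$ by at least $\rho/4$.

In a small depth round, $\mathrm H_X+w\succeq0$. The objective in (7) is thus continuous, strictly convex and coercive on $L^3$, and its minimum is at most zero. Hence $F(Y)\le F(X)$. If the algorithm continues, the bound $\|\mathrm H\|\le2B$ shows that the gradient step lowers $F$ by at least $\|g_Y\|_2^2/(4B)>\rho/4$. This proves the bound on the number of rounds, and also $F(\hat\mu)\le F(\mu^0)$.

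*Step 2: the final gradient.* Put $r=(\rho/L)^{1/3}$. In the final round, (4) and (7) give
$$\frac2{3L^2}\|w\|_3^3\le\rho,\qquad \tfrac L6\|v\|_3^3\le-Q_X(v)-\tfrac12\langle wv,v\rangle\le\rho .$$
Thus $\|w\|_3\le2Lr$ and $\|v\|_3\le2r$. The optimality condition for (7) is $g_X+\mathrm H_Xv=-wv-\frac L2|v|v$. By (2) and Hölder's inequality,
$$\|g_Y\|_{3/2}\le\|w\|_3\|v\|_3+L\|v\|_3^2\le8Lr^2 .$$

*Step 3: the final curvature.* Assumption 2.2 and $\mathrm H_X+w\succeq0$ give
$$\eta(Y)\le\|w\|_3+L\|v\|_3\le4Lr .$$
Composition with $Y$ preserves norms and the Hessian quadratic form, so $\eta(\hat\mu)^3\le64L^2\rho$. Theorem 4.3(a) gives the bound on $\lambda_c(\hat\mu)$. Corollary A.2 gives $\hat w$, since $512/\pi<164$.

*Step 4: the tests.* For $\frac32\le q\le2$, the inequality $|g|^q\le|g|^{3/2}+|g|^2$ gives $\|g_{\hat\mu}\|_q^q=O(\rho)$. For smaller $q$, use $\|g\|_q\le\|g\|_{3/2}$. For the trimmed test, discard the set $\{\hat w>\delta\}$, whose mass is at most $164L^2\rho/\delta^3$. It suffices to take $\rho$ to be a small multiple of
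$$\min\{\varepsilon^{\max\{q,3/2\}},\ \theta\delta^3,\ \delta^5\}.$$
This proves Theorem 4.5. ∎

## D. Proof of the lower bounds

### D.1 Hidden chains

The next two functions are variants of those in [3] and [1]. Fix a smooth nondecreasing $\Psi$ that vanishes on $(-\infty,\frac12]$, is convex on $(-\infty,1]$, satisfies $\Psi(1)=1$, and is constant on $[2,\infty)$. Let $\Phi=2+\arctan$. For $y\in\mathbb R^T$, with $y_0=1$, set
$$f^{\rm g}(y)=\sum_{j=1}^T\big[\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j)\big],$$
$$f^{\rm c}(y)=\sum_{j=1}^T\Psi(|y_{j-1}|)(\cos y_j-1).$$
Each coordinate occurs in at most two terms. Both functions therefore satisfy $|f|\le C_0T$ and $|\nabla^2f|,|\nabla^3f|\le C_0$ for an absolute constant $C_0$, and their gradients are $O(\sqrt T)$.

Suppose $|y_T|<1$, and choose $j$ with $|y_{j-1}|\ge1>|y_j|$. Every contribution to $\partial_jf^{\rm g}$ is nonpositive, and the $j$th term contributes at most $-\frac12$. In $\partial_j^2f^{\rm c}$, the $j$th term contributes at most $-\cos1$. The next term, if present, contributes $\Psi''(|y_j|)(\cos y_{j+1}-1)\le0$. Hence
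$$\partial_jf^{\rm g}(y)\le-\tfrac12,\qquad \partial_j^2f^{\rm c}(y)\le-\tfrac12 .\tag{11}$$

Split $\mathbb R^{TD}$ into $T$ blocks of dimension $D$. Choose independent uniform unit vectors $u_1,\dots,u_T$, one in each block. Given $0<\sigma\le1$ and $0<m\le\frac12$, define
$$h(x)=\sigma^3f\big((u_j\cdot x/\sigma)_{j\le T}\big),\qquad T=\Big\lfloor\frac1{4C_0m\sigma^3}\Big\rfloor .$$
Then $2m\|h\|_\infty\le\frac12$, $|\nabla^2h|\le C_0\sigma$ and $|\nabla^3h|\le C_0$.

Call $x$ *unfinished* if $|u_T\cdot x|<\sigma$. By (11), an unfinished point has $|\nabla h|\ge\sigma^2/2$ when $f=f^{\rm g}$. When $f=f^{\rm c}$, it has a unit direction $e$ with $e^\top\nabla^2h\,e\le-\sigma/2$.

**Lemma D.1.** *Suppose $F$ depends on the vectors $u_j$ only through an additive term $\int\zeta_Rh\,d\mu$, and $D\ge32NT^2R^2/\sigma^2$. Let an $N$-atom algorithm make at most $T-1$ queries. With probability at least $\frac12$, every output atom with $|x|\le2R$ is unfinished.*

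*Proof.* Add queries if necessary, and regard the output as query number $T$. Consider a modified oracle that answers query $n$ using only the first $n$ terms of $f$. Against this oracle, query $n$ is independent of $u_n,\dots,u_T$.

For each of its atoms with $|x|\le2R$ and each $j\ge n$, Chebyshev's inequality bounds the probability of $|u_j\cdot x|\ge\sigma/2$ by $16R^2/(\sigma^2D)$. With probability at least $\frac12$, none of these at most $NT^2$ events occurs. In that case the omitted terms of $\zeta_Rh$ vanish near every queried atom, so the true and modified runs coincide. ∎

In the constructions below, all other parameters are chosen independently of $D$. Averaging over the $u_j$ then gives, for each algorithm, a fixed objective on which it fails with probability at least $\frac12$.

### D.2 The gradient and trimmed tests

Let $\mu^0=m\delta_0+(1-m)\delta_{x_0}$ with $|x_0|>2R$, and set
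$$F(\mu)=\int\zeta_Rh\,d\mu+\Lambda\Big(\int\zeta_R\,d\mu-m\Big)^2+\Lambda\int\zeta_R(1-\zeta_R)\,d\mu .$$
Completing the square gives $F\ge-m\|h\|_\infty-\|h\|_\infty^2/(4\Lambda)$. Thus $\Delta\le1$ for large $\Lambda$.

If $F(\mu)\le F(\mu^0)$, the last two terms sum to at most $2\|h\|_\infty$. For large $\Lambda$, the set $E=\{\zeta_R\ge\frac12\}$ then satisfies
$$\mu(E)\ge\int\zeta_R\,d\mu-2\int\zeta_R(1-\zeta_R)\,d\mu\ge m/2 .$$

Fix $\Lambda$ and let $R$ grow. Uniformly in all arguments,
$$g_\mu=\zeta_R\nabla h+o(1),\qquad M_\mu=\zeta_R\nabla^2h+o(1),\qquad k_\mu=o(1).$$
The third derivatives are likewise bounded by $C_0+o(1)$. Both assumptions thus hold with absolute constants.

Consider an output with $F(\hat\mu)\le F(\mu^0)$ whose atoms in $E$ are unfinished.

*Gradient test.* Take $f=f^{\rm g}$. Then $\|g_{\hat\mu}\|_q\ge(m/2)^{1/q}\sigma^2/5$. For $q\ge\frac32$, choose $\sigma=1$ and $m=2(6\varepsilon)^q$. For $q<\frac32$, choose $m=\frac12$ and $\sigma^2=21\varepsilon$. In both cases the test fails, and $T$ has order $\varepsilon^{-\max\{q,3/2\}}$.

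*Trimmed test.* Take $f=f^{\rm c}$, $m=4\theta$ and $\sigma=5\delta$. After mass at most $\theta$ is discarded, an atom of $E$ remains. A suitable field supported on that atom has Rayleigh quotient at most $-\sigma/4+o(1)<-\delta$. The test fails, and $T$ has order $\theta^{-1}\delta^{-3}$.

### D.3 The collective test

Here the negative curvature must come from $\mathrm K$. We make the potential convex near the chain and cancel the added convexity through an interaction with the remaining mass.

*Step 1: construction.* Take $f=f^{\rm c}$ and
$$\sigma=9\delta,\qquad b=C_0\sigma,\qquad m=b^2,\qquad a=b+\sigma/4,$$
with $\delta$ small enough that $m\le\frac14$. Particles have coordinates $(x,z)\in\mathbb R^{TD}\times\mathbb R^{TD}$. Put
$$W(x)=\zeta_{2R}(x)(|x|^2-16R^2),\qquad U=\int p_R(x)\,d\mu,\qquad S=\int z\,d\mu,$$
and define
$$F(\mu)=\int\Big(\zeta_Rh+\frac a2W\Big)(x)\,d\mu+\frac b2|S|^2+p_R(S)\cdot U+\Lambda\Big(\int\zeta_{R'}(x)\,d\mu-m\Big)^2 .$$
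Choose $R$, $\Lambda$ and $R'\ge4R$ large, in this order. The initial measure is $\mu^0=m\delta_{(0,0)}+(1-m)\delta_{(x_0,0)}$, with $|x_0|>2R'$.

The terms involving $W$, $S$ and $U$ have Hessian coefficients $O(1)$ and third derivatives $O(R^{-1})$. The derivatives of the penalty are $o(1)$. Hence $B$ and $L$ are again absolute.

*Step 2: the objective gap.* Suppose first that $\mu(|x|<4R)\le m$. Complete the restriction of $\mu$ to this set to a measure $\nu$ of mass $m$ by adding mass outside it. By the Cauchy–Schwarz inequality,
$$I:=\int(W+16R^2)\,d\nu\ge\int\min\{|x|,4R\}^2\,d\nu\ge|U|^2/m .$$
Using $|p_R(S)|\le|S|$ and $m=b^2$, we obtain
$$F(\mu)-F(\mu^0)\ge-\frac12+\frac\sigma8I+\frac b2\Big(|S|-\frac{|U|}b\Big)^2 .\tag{12}$$
Any $\mu$ with $F(\mu)\le F(\mu^0)$ satisfies $\mu(|x|<4R)\le m+O(\Lambda^{-1/2})$. Scale its restriction down as in Appendix B.1, keeping $S$ fixed. Since $p_R(S)$ is bounded, (12) holds up to an error $O(\Lambda^{-1/2})$. Thus $\Delta\le1$.

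*Step 3: locating the output.* Let $\hat\mu$ be a pushforward of $\mu^0$ with $F(\hat\mu)\le F(\mu^0)$. The mass bound in Step 2 forces the image of the heavy atom to have $|x|\ge4R$. Hence (12) applies without error.

It bounds $I$ and $|S|$ independently of $R$. For large $R$, the light atom therefore has $|x|<R$, and $|S|<R$. At this atom, $M_{\hat\mu}$ equals $\nabla^2h+a\succeq0$ in the $x$ variables. At both atoms it vanishes in the $z$ variables.

*Step 4: curvature.* Suppose the light atom is unfinished, and choose a unit vector $e$ with $e^\top\nabla^2h\,e\le-\sigma/2$ there. Let $v=(e,-be)$ on the light atom and $v=(0,-be)$ on the heavy atom. Along $v$, the quantities $U$ and $S$ change at rates $me$ and $-be$, and the penalty is locally constant. Thus $\|v\|_2^2=m+b^2=2m$, and
$$\langle(\mathrm M^+_{\hat\mu}+\mathrm K_{\hat\mu})v,v\rangle=m\big(e^\top\nabla^2h\,e+a\big)+b^3-2bm\le-\frac{m\sigma}4 .$$
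It follows that $\lambda_c(\hat\mu)\le-\sigma/8<-\delta$. Since $T$ has order $(m\sigma^3)^{-1}\asymp\delta^{-5}$, Lemma D.1 completes the proof of Theorem 4.6. ∎

## E. Proof of global convergence

Let $\mu=N^{-1}\sum_i\delta_{x_i}$, and put
$$A=(1-\ell^2\Delta_x)^s,\qquad u=\psi*(\mu-\nu),\qquad h=1/\nu .$$
Since $s>d/2$, we have $u\in H^s(\mathbb T^d)$ and $Au=\mu-\nu$. Write $(\cdot,\cdot)$ for the pairing of $H^s$ with $H^{-s}$.

*Step 1: the field controls excess mass.* Let $w$ be optimal in (4). Testing $\mathrm H_X+w\succeq0$ on fields supported on particle $i$ gives
$$M_\mu(x_i)+N^{-1}k_\mu(x_i,x_i)+w_i\succeq0 .$$
Here $\operatorname{tr}M_\mu=-u$ and $\operatorname{tr}k_\mu(x,x)=\psi(0)-1$. Taking traces yields $u(x_i)\le d\,w_i+\psi(0)/N$. Also, $\int hu\,d\nu=\int u\,dx=0$. Therefore
$$(hu,Au)=\int hu\,d\mu\le\|h\|_\infty\big(d\|w\|_3+\psi(0)/N\big).\tag{13}$$

*Step 2: coercivity.* Integration by parts and the Leibniz rule give, for $\ell\le1$,
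$$(hu,Au)=\sum_{j=0}^s\binom sj\ell^{2j}\int\nabla^j(hu):\nabla^ju\,dx\ge(\min h-C\ell)\,(u,Au).$$
Indeed, each term in which a derivative falls on $h$ has a spare factor of $\ell$. The constant $C$ depends only on $\nu,s,d$. Choose $\ell_0\le1$ so that $C\ell_0\le\frac12\min h$.

In Fourier variables,
$$(u,Au)=\sum_{k\ne0}\hat\psi(k)\,|\widehat{\mu-\nu}(k)|^2\ge8\pi^2F(\mu).$$
Together with (13), this gives $F(X)\le C_1(\|w\|_3+N^{-1})$ for every configuration, where $C_1$ depends only on $\nu,s,d,\ell$.

*Step 3: the rate.* The values $F_n=F(X_n)$ are nonincreasing. While $F_n\ge2C_1/N$, Step 2 and (4) give
$$\mathcal R(X_n)\ge\frac2{3L^2}\Big(\frac{F_n}{2C_1}\Big)^3 .$$
The accepted Gaussian step therefore satisfies $F_{n+1}\le F_n-c_1F_n^3$, with $c_1>0$ independent of $N$. Unless $F_{n+1}=0$, this implies $F_{n+1}^{-2}\ge F_n^{-2}+2c_1$. Hence
$$F_n\le\max\{(2c_1n)^{-1/2},\,2C_1/N\},$$
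which proves Theorem 5.1. ∎
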